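# Regular Erasing Pattern Languages Are Distinguishable from One Another by Five Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular pattern is a string of constants and pairwise distinct variables, each of which may be replaced by any string, including the empty one. Bayeh, Gao and Zilles (2017) showed that, over alphabets with at least seven letters, five labelled strings distinguish any such pattern from all inequivalent regular patterns. For alphabet sizes 2 to 6 they obtained a bound linear in the length of the pattern and asked for the true value. We construct teaching sets of size at most five over every alphabet with at least two letters, and prove that our teaching set is a smallest one for every regular pattern. Within the class of 1-variable patterns over the same alphabets, we replace their cubic bound by $\omega(k)+4$, where $k\ge1$ is the number of occurrences of the variable and $\omega(k)$ is its number of distinct prime divisors. This bound is attained for every $k$. Finally, we show that the recursive teaching dimension of the regular patterns over two letters is 2 or 3.

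**Keywords:** pattern languages, teaching dimension, recursive teaching dimension

## 1. Introduction

A *pattern* is a string of constants and variables, and its language consists of the strings obtained by substituting for the variables (Angluin, 1980). We consider *erasing* pattern languages, in which a variable may be replaced by the empty string (Shinohara, 1982). A pattern is *regular* if no variable is repeated. Regular patterns are the familiar wildcard expressions: $ax_1bbx_2$ matches the strings that start with $a$ and later contain $bb$.

A *teaching set* for a language within a class is a set of labelled strings with which no other language of the class is consistent. The least size of such a set is the *teaching dimension* of the language (Goldman and Kearns, 1995; Shinohara and Miyano, 1991). Bayeh et al. (2017) studied this parameter for erasing pattern languages, following work of Gao et al. (2017) on the non-erasing case.[^1] For regular patterns they proved that five examples are necessary in the worst case over two or more letters, and sufficient over seven or more. Over two to six letters their upper bound for a pattern $\pi$ is $2|\pi|+1$, so it was open whether any constant suffices. For non-constant 1-variable patterns they proved the bound $O(|\pi|^3)$.

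The closest later result known to us is due to Gao (2019, Theorem 4). It states that, over any alphabet, three examples distinguish a pattern $x_0a_1x_1\ldots a_nx_n$, where the $a_i$ are single letters, from all inequivalent regular patterns.

This paper determines how far the upper bounds of Bayeh et al. can be improved. Over every alphabet with at least two letters, we obtain the following. (i) We give the exact teaching dimension of every regular pattern within the regular patterns. Its maximum is 5, which settles the second open problem of Bayeh et al. (ii) Within the 1-variable patterns, a pattern with $k\ge1$ variable occurrences has a teaching set of size at most $\omega(k)+4$, and $(axb)^k$ has no smaller one. In addition, (iii) over two letters the recursive teaching dimension of the regular patterns is at most 3. This reduces their third open problem to a choice between 2 and 3, which we do not resolve.

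Most of the work concerns regular patterns over two letters. The earlier construction pads each constant block with a letter that differs from the end letters of that block and of two neighbouring blocks, which is why it needs seven letters. Over two letters, no non-empty padding between the blocks $a$ and $b$ avoids both. We instead build two positive examples with few common substrings, and locate the blocks in several rounds, alternating between the two examples.

[^1]: A journal version appeared as Bayeh et al. (2020). We have not had access to its text; all comparisons and theorem numbers refer to the 2017 version.

## 2. Preliminaries

Throughout, $\Sigma$ is a finite or countably infinite alphabet of size $z\ge2$, and $a,b\in\Sigma$ are distinct. We put $\bar a=b$ and $\bar b=a$. We write $u\preceq w$, and say that $w$ *contains* $u$, if $u$ is a contiguous substring of $w$. A *run* of a string is a maximal substring consisting of copies of one letter. It is *big* if its length is at least 2, and *inner* if it is neither the first nor the last run.

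A pattern $\pi$ is a non-empty string of letters and variables. Its language $L(\pi)$ consists of the strings obtained by replacing each variable, at all of its occurrences, with one string from $\Sigma^*$. We say that $\pi$ *matches* these strings. Replacing every variable with $w$ gives $\pi(w)$. Patterns with the same language are *equivalent*. The classes of regular patterns and of patterns with at most one distinct variable are denoted by $\mathrm R\Pi^z$ and $1\Pi^z$.

A teaching set for $\pi$ w.r.t. a class $\Pi$ is a set of positive examples (in $L(\pi)$) and negative examples (outside $L(\pi)$) such that every pattern in $\Pi$ that agrees with these labels is equivalent to $\pi$. Its least size is $\mathrm{TD}(\pi,\Pi)$, and $\mathrm{TD}(\Pi)=\sup_{\pi\in\Pi}\mathrm{TD}(\pi,\Pi)$.

Every non-constant regular pattern is equivalent to one of the shape

$$u\,x_0c_1x_1\ldots c_nx_n\,v,\qquad n\ge0,\quad u,v\in\Sigma^*,\quad c_1,\ldots,c_n\in\Sigma^+. \tag{1}$$

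If $u=v=\varepsilon$, we call the pattern *open* and identify it with its sequence of *blocks* $\langle c_1,\ldots,c_n\rangle$. An *embedding* of it in $w$ is a factorisation $w=w_0c_1w_1\ldots c_nw_n$. The string $w_j$ is the *filler* at *gap* $j$, and the gaps $1,\ldots,n-1$ are the *inner* gaps.

If $z=2$, $\delta\in\Sigma$ and $k\ge1$, the first $\bar\delta$ after an occurrence of $\delta^k$ is immediately preceded by $\delta^k$. Hence a block $\delta^k\bar\delta$ can be split into the blocks $\delta^k,\bar\delta$ without changing the language, and likewise for $\bar\delta\delta^k$ (Nessel and Lange, 2005, Lemma 2). For $z=2$, call a non-empty string *normal* if it has neither of these shapes. For $z\ge3$, every non-empty string is normal. A *normal pattern* is an open pattern whose blocks are normal. Every open pattern is equivalent to a normal one.

## 3. Teaching Dimension of Regular Pattern Languages

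Our main result is the following. Here $[E]$ is 1 if $E$ holds and 0 otherwise.

**Theorem 1** *Let $z\ge2$, and let $\pi$ be of the shape (1) with at least one constant. Then*
$$\mathrm{TD}(\pi,\mathrm R\Pi^z)=2+[u\ne\varepsilon]+[v\ne\varepsilon]+[n\ge1].$$
*Constant patterns have teaching dimension 2 w.r.t. $\mathrm R\Pi^z$, and $x_0$ has teaching dimension 1.*

The main task is to teach an open pattern with two positive examples and one negative example. The next definition separates their roles.

**Definition 2** *Let $\pi=\langle c_1,\ldots,c_n\rangle$ be normal. A* bridge *at an inner gap $j$ is a string $t_j\notin L(\langle c_j,c_{j+1}\rangle)$. Given a bridge at each inner gap, $\tau=\langle d_1,\ldots,d_k\rangle$* covers *$\pi$ if there is a non-decreasing map $f:\{1,\ldots,n\}\to\{1,\ldots,k\}$ such that*

1. *$c_j\preceq d_{f(j)}$ for all $j$;*
2. *if $f(j)=f(j+1)$, then $d_{f(j)}\not\preceq t_j$.*

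*We call $d_{f(j)}$ the block* assigned *to $c_j$. Two strings $P,Q\in L(\pi)$* determine *$\pi$ if the bridges can be chosen so that $\pi$ is the only normal pattern that matches $P$ and $Q$ and covers $\pi$.*

For $n=0$, the last condition says that $P$ and $Q$ have no letter in common.

**Lemma 3** *Let $\pi$ be normal with at least one block. Fix bridges for $\pi$ and a string $Q$. There is a string $\gamma\notin L(\pi)$ that is matched by every open pattern that matches $Q$ and does not cover $\pi$.*

**Lemma 4** *Every normal pattern with at least one block is determined by two strings that have different first letters and different last letters.*

The proofs are in Appendices A and B. Lemma 3 generalises the negative examples of Bayeh et al. (2017, Lemma L.1) and Gao (2019, Lemma 2), in which a weaker pattern gets ahead of the target and stays ahead. Lemma 4 is the main construction.

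**Example 1** *Let $z=2$ and $\pi=\langle a,a,b,aa,bb\rangle$. For large $m$, our construction gives the strings*
$$ababaababb\qquad\text{and}\qquad b^m\,a^{m+2}\,b^{m+1}\,aabb\,a^m.$$
*The first has no two adjacent big runs, while all runs of the second are big.*

**Proof of Theorem 1.** The example $(\varepsilon,+)$ teaches $x_0$, since patterns are non-empty. A constant pattern $c$ is taught by $\{(c,+),(cc,-)\}$, since every non-constant regular pattern that matches $c$ matches $cc$. One example does not suffice for $c$: a positive one leaves $x_0$, and a negative one leaves other constant patterns. Now let $\pi$ be of the shape (1) with at least one constant.

*Lower bound.* We extend the argument of Bayeh et al. (2017, Theorem 12(2)). Two positive examples are needed to exclude all constant patterns. For a new variable $y$, consider $y\pi$, $\pi y$ and $uyv$. Their languages properly contain $L(\pi)$ if $u\ne\varepsilon$, $v\ne\varepsilon$ and $n\ge1$, respectively. A string in $L(y\pi)$ that starts with $u$ belongs to $L(\pi)$, and so does a string in $L(\pi y)$ that ends with $v$. Hence any two of the three languages intersect in $L(\pi)$, and no negative example excludes two of them.

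*Upper bound.* Write $\pi=u\sigma v$ with $\sigma$ open, and assume without loss of generality that $\sigma$ is normal. If $n=0$, let $P=a$, $Q=b$ and $T=\{(P,+),(Q,+)\}$. Otherwise take $P$, $Q$ and the bridges from Lemma 4, take $\gamma$ from Lemma 3, and let $T=\{(P,+),(Q,+),(\gamma,-)\}$. In both cases $\sigma$ is the only normal pattern consistent with $T$.

The last step follows Bayeh et al. (2017, Lemma L.2). Replace each string $w$ in $T$ by $uwv$. A consistent regular pattern is non-constant, say $u'\tau v'$ with $\tau$ open. As $P$ and $Q$ differ at both ends, $u'$ is a prefix of $u$ and $v'$ is a suffix of $v$.

If $u\neq\varepsilon$, let $\tilde u$ be $u$ with its last letter changed, and add the negative example $\tilde u\,uPv$. If $u'$ were a proper prefix of $u$, then $u'\tau v'$ would match this string. Hence $u'=u$. If $v\ne\varepsilon$, the symmetric example forces $v'=v$. Then $\tau$ is consistent with $T$, so it is equivalent to $\sigma$. ■

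## 4. One-Variable Pattern Languages

A 1-variable pattern has a finite teaching set w.r.t. $1\Pi^z$ iff it contains a variable (Bayeh et al., 2017, Theorem 9). We keep the two positive examples used there and show that very few negative ones are needed. Prime divisors were used for lower bounds by Bayeh et al. (2017, Theorem 14) and Gao (2019, Theorem 14). The next theorem shows that they account for all but four examples.

**Theorem 5** *Let $z\ge2$, and let $\pi\in1\Pi^z$ have $k\ge1$ variable occurrences. Then $\mathrm{TD}(\pi,1\Pi^z)\le\omega(k)+4$, where $\omega(k)$ is the number of distinct primes dividing $k$. Equality holds for $\pi=(axb)^k$.*

**Proof** For 1-variable patterns $\tau,\sigma$, let $\tau(\sigma)$ be the result of replacing $x$ by $\sigma$ in $\tau$. Note that $L(\tau(\sigma))\subseteq L(\tau)$.

*Upper bound.* Write $\pi=c_0xc_1\ldots xc_k$ with $c_i\in\Sigma^*$, and take the positive examples $\pi(a)$ and $\pi(b)$. Suppose $\tau(s)=\pi(a)$ and $\tau(s')=\pi(b)$. Then $\tau$ is non-constant and $|s|=|s'|$. Let $\sigma$ be $s$ with $x$ at every position where $s$ and $s'$ differ. Since $\pi(a)$ and $\pi(b)$ differ exactly at the variable positions of $\pi$, we have $\pi=\tau(\sigma)$. It remains to exclude all such $\tau$ with $\sigma\ne x$.

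*Case (i): $x$ occurs once in $\sigma$.* Then $\sigma=\sigma'(\delta x)$ or $\sigma=\sigma'(x\delta)$ for some pattern $\sigma'$ and letter $\delta$. So $\tau'=\tau(\sigma')$ arises from $\pi$ by deleting the letter before each $x$, or the letter after each $x$. There are at most two such patterns $\tau'$. For each, $\tau'(\varepsilon)$ is shorter than $\pi(\varepsilon)$ and lies in $L(\tau)$. Two negative examples thus handle this case.

*Case (ii): $x$ occurs $p\ge2$ times in $\sigma$.* Let $D$ be the set of divisors $q\ge2$ of $k$ such that $c_i=c_j$ whenever $0<i,j<k$ and $i\equiv j\not\equiv0\pmod q$. For $q\in D$ put $\tau_q=c_0xc_qxc_{2q}\ldots xc_k$. Then $p\in D$ and $\tau_p=\tau(uxv)$, where $u$ and $v$ are the longest constant prefix and suffix of $\sigma$.

Choose a divisor $g$ of $p$ that is minimal in $D$ under divisibility. Then $\tau_g=\tau_p(xc_gxc_{2g}\ldots c_{p-g}x)$, where the argument is just $x$ if $g=p$. Hence $\tau_g(a)\in L(\tau)$. This string has length $|\pi(\varepsilon)|+k/g$, so it is not in $L(\pi)$. One negative example per minimal element of $D$ therefore suffices.

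Suppose $q,q'\in D$ and $e=\gcd(q,q')>1$. Let $0<i,j<k$ with $i\equiv j\not\equiv0\pmod e$. The Chinese remainder theorem gives $0<l<k$ with $l\equiv i\pmod q$ and $l\equiv j\pmod{q'}$. Then $c_i=c_l=c_j$, so $e\in D$. Hence the minimal elements of $D$ are pairwise coprime, and there are at most $\omega(k)$ of them.

*Lower bound.* The language of $\pi=(axb)^k$ consists of the $k$-th powers that start with $a$ and end with $b$. It is properly contained in the languages of $(xb)^k$, of $(ax)^k$, and of $(axb)^{k/p}$ for each prime $p$ dividing $k$.

Every non-empty string is a power of a unique primitive string (Lothaire, 1983). So a string that is a $(k/p)$-th and a $(k/q)$-th power, for distinct primes $p,q$, is a $k$-th power. Consequently any two of these $\omega(k)+2$ languages intersect in $L(\pi)$, and each requires its own negative example. Two positive examples are needed to exclude the constant patterns. ■

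## 5. Worst-Case Teaching Complexity

It is classical that $\max_{k\le\ell}\omega(k)=(1+o(1))\ln\ell/\ln\ln\ell$ (Hardy and Wright, 1979, Section 22.10). Theorems 1 and 5 thus give the following.

**Corollary 6** *Let $z\ge2$.*

1. *$\mathrm{TD}(\mathrm R\Pi^z)=5$.*
2. *The maximum of $\mathrm{TD}(\pi,1\Pi^z)$ over non-constant $\pi\in1\Pi^z$ of length at most $\ell$ is $(1+o(1))\ln\ell/\ln\ln\ell$.*

In recursive teaching (Zilles et al., 2011), a class is partitioned into layers $S_0,S_1,\ldots$, and a pattern in $S_i$ is taught w.r.t. $\bigcup_{j\ge i}S_j$. The *recursive teaching dimension* $\mathrm{RTD}$ is the least uniform bound on the teaching set size that such a partition allows. Bayeh et al. (2017, Theorem 15 and its proof) showed that $\mathrm{RTD}(\mathrm R\Pi^z)\ge2$ for all $z$, with equality for $z\ne2$. For the remaining alphabet size we prove the following in Appendix D.

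**Theorem 7** *$\mathrm{RTD}(\mathrm R\Pi^2)\le3$, and positive examples suffice for this bound.*

## 6. Conclusions

Over two or more letters, the teaching dimension of a regular pattern within its class does not depend on the alphabet size. The lower bound 5 of Bayeh et al. is the true worst-case value throughout. For non-constant 1-variable patterns, their cubic bound can be lowered to order $\log\ell/\log\log\ell$ and no further.

Two questions remain: (i) is $\mathrm{RTD}(\mathrm R\Pi^2)$ equal to 2 or to 3, and (ii) does the construction of Lemma 4 have an analogue for non-erasing regular patterns over small alphabets?

## Appendix A. Proof of Lemma 3

Call $w$ *$c$-idle* if $c\not\preceq w$ and no non-empty suffix of $w$ is a prefix of $c$. Then no occurrence of $c$ in a string $ww'$ starts within $w$. A concatenation of $c$-idle strings is $c$-idle. The next lemma is an elementary property of the string-matching automaton of Knuth et al. (1977), for which we claim no novelty.

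**Lemma A.1** *If $c$ is normal and $c\not\preceq w$, then $w$ is a prefix of a $c$-idle string.*

**Proof** Let $p$ be the longest suffix of $w$ that is a prefix of $c$, and suppose $p\ne\varepsilon$. It suffices to append letters so that $p$ becomes shorter and $c$ is not created.

Choose a letter $\delta$ other than the one following $p$ in $c$. If $z\ge3$, also choose it different from the first letter of $c$. Appending $\delta$ does not create $c$, and it shortens $p$ unless $p$ is a suffix of $p\delta$, that is, $p=\delta^k$.

In that exceptional case $z=2$. Say $p=a^k$, so that $c$ starts with $a^kb$. If $c$ starts with $a^kb^ja$ for some $j$, append $b^{j+1}$ instead. Otherwise normality gives $c=a^kb^j$ with $k,j\ge2$, and we append $bab$ instead. Either way the result is $c$-idle. ■

**Proof of Lemma 3.** Let $\pi=\langle c_1,\ldots,c_n\rangle$. For each $j$, extend every substring of $Q$ that does not contain $c_j$ to a $c_j$-idle string. Let $g_j$ be the concatenation of these extensions, and put $G_j=g_j^{|Q|}$.

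Next extend each bridge $t_j$ to a string $s_js_j'$, where $s_j$ ends with its first occurrence of $c_j$ and $s_j'$ is $c_{j+1}$-idle. If $c_j\preceq t_j$, this is possible because the part of $t_j$ after the first $c_j$ does not contain $c_{j+1}$. Otherwise, extend $t_j$ to a $c_j$-idle string, append $c_j$, and take $s_j'=\varepsilon$. Set

$$\gamma=G_1\,s_1s_1'\,G_2\,s_2s_2'\ldots s_{n-1}s_{n-1}'\,G_n.$$

Leftmost matching of $\pi$ places $c_j$ at the end of $s_j$ for each $j<n$, and then finds no $c_n$. So $\gamma\notin L(\pi)$.

Let $\tau=\langle d_1,\ldots,d_k\rangle$ match $Q$, so that $k\le|Q|$. Starting with $i=j=1$, repeat the following while $i\le k$.

- If $c_j\not\preceq d_i$, place $d_i$ in the next unused copy of $g_j$ and increase $i$.
- If $c_j\preceq d_i$, set $f(j)=i$ and stop if $j=n$. If $j<n$ and $d_i\preceq t_j$, place $d_i$ in $t_j$ and increase both $i$ and $j$. Otherwise increase only $j$.

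If all blocks are placed, then $\tau$ matches $\gamma$. If not, $f$ shows that $\tau$ covers $\pi$. ■

## Appendix B. Proof of Lemma 4

We first give a way to construct bridges.

**Lemma B.1** *Let $c,c'$ be normal and $C,C'\notin L(\langle c,c'\rangle)$. If $c\not\preceq C'$, or $c'\not\preceq C$, or $C=C'$, then some string outside $L(\langle c,c'\rangle)$ contains both $C$ and $C'$. In particular, some such string contains both $c$ and $c'$.*

**Proof** The case $C=C'$ is trivial. If $c\not\preceq C'$, extend $C'$ to a $c$-idle string and append $C$. If $c\preceq C'$ and $c'\not\preceq C$, extend the part of $C'$ after its first $c$ to a $c'$-idle string and append $C$. For the last statement take $C=c$ and $C'=c'$. ■

Each positive example below comes with a fixed embedding, which we call *displayed*. The *window* of an interval of consecutive blocks is the substring strictly between the displayed block before the interval and the displayed block after it. Where there is no such block, the window extends to the end of the string. The window of an empty interval is a filler.

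Let $\pi$ be normal and displayed in $P$ and $Q$. Call a string *admissible* if it is normal and is contained in both $P$ and $Q$. Mark $r\ge1$ blocks $e_1,\ldots,e_r$ of $\pi$, listed from left to right. They cut the remaining blocks into possibly empty *segments* $\sigma_0,\ldots,\sigma_r$, with windows $P_i$ and $Q_i$. Consider the following conditions.

- **(G1)** Each $e_i$ occurs only once in $P_{i-1}e_iP_i$.
- **(G2)** The inner gaps next to marked blocks have bridges with the following property. Suppose an admissible $d$ contains $e_i$, and an occurrence of $d$ in $P$ includes the first (resp. last) letter of the displayed $e_i$. Then the bridge just before (resp. after) $e_i$ contains $d$, if that gap is inner.
- **(G3)** Every embedding of $\pi$ in $Q$ has each $e_i$ at its displayed place.
- **(G4)** For each $i$, the strings $P_i$ and $Q_i$ determine $\sigma_i$.

**Lemma B.2**

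1. *Assume (G1) and (G2). Let a normal $\tau$ match $P$ and $Q$ and cover $\pi$, with bridges that include those of (G2). In every embedding of $\tau$ in $P$, the block assigned to $e_i$ includes the displayed $e_i$, and it is assigned to no other block of $\pi$.*
2. *If (G1)–(G4) hold, then $P$ and $Q$ determine $\pi$.*

**Proof** *Proof of (1).* Let $D_i$ be the embedded block assigned to $e_i$. Call $i$ *late* if $D_i$ starts after the first letter of the displayed $e_i$.

Suppose $i$ is late. By (G1), $i<r$ and $D_i$ ends at or after the first letter of the displayed $e_{i+1}$. If $i+1$ were not late, then $D_{i+1}$ would be the same block as $D_i$ and would include that letter. By (G2) it would be contained in the bridge before $e_{i+1}$. By monotonicity it would also be assigned to the blocks on both sides of that gap, contradicting Definition 2. So $i+1$ is late.

Since $r$ cannot be late, no index is late. Symmetrically, no $D_i$ ends before the last letter of the displayed $e_i$. Thus $D_i$ includes the displayed $e_i$. By (G2) it is contained in the adjacent bridges, so it is assigned to no other block.

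*Proof of (2).* Use the bridges from (G2) together with those from (G4). By (1), a pattern $\tau$ as above has the form $\langle\tau_0,D_1,\tau_1,\ldots,D_r,\tau_r\rangle$, where $\tau_i$ matches $P_i$ and covers $\sigma_i$.

Now embed $\tau$ in $Q$. Consider the copy of $e_i$ within $D_i$ that was displayed in $P$, and let $o_i$ be its offset from the displayed $e_i$ in $Q$. Suppose $i$ is the largest index with $o_i>0$. Then $\tau_i$ lies within $Q_i$, so $\tau_i=\sigma_i$ by (G4). Using these occurrences of $e_i$ and $\sigma_i$ in place of the displayed ones contradicts (G3). Negative offsets are excluded symmetrically.

Hence every $\tau_i$ lies within $Q_i$ and equals $\sigma_i$. If $D_i$ continued after $e_i$ with a letter $\delta$, then $\langle\delta,\tau_i\rangle$ would also match $P_i$ and $Q_i$ and cover $\sigma_i$, contradicting (G4). The same applies on the left. So $D_i=e_i$ for all $i$, and $\tau=\pi$. ■

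Call a string *special* if it contains a letter outside $\{a,b\}$, or if $z=2$ and it contains $aba$ or $bab$. Call it *plain* otherwise. The next lemma is proven in Appendix C.

**Lemma B.3** *Let $\sigma$ be a normal pattern with at least one block, all of whose blocks are plain. Let $\xi$ and $\eta$ be the first and last letters of $\sigma(\varepsilon)$. There is a $U\in L(\sigma)$ and, for every sufficiently large $m$, a $W\in L(\sigma)$ such that*

1. *every embedding of $\sigma$ in $U$ has empty first and last fillers;*
2. *$W$ is plain, starts with $\bar\xi^m$ and ends with $\bar\eta^m$;*
3. *$U$ and $W$ determine $\sigma$.*

**Proof of Lemma 4.** If $\pi$ has no special block, Lemma B.3 gives the result. Otherwise mark the special blocks $e_1,\ldots,e_r$. For a non-empty segment $\sigma_i$ take $U_i$ from Lemma B.3, and for an empty one put $U_i=\varepsilon$. Let

$$Q=U_0e_1U_1\ldots e_rU_r.$$

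Fix a sufficiently large $m>|Q|$, and take $W_i$ from Lemma B.3 for each non-empty segment.

To each maximal group of consecutive special blocks attach two letters $\lambda,\mu\in\{a,b\}$. Choose $\lambda$ different from the last letter of the block preceding the group or, if there is none, from the first letter of $\pi(\varepsilon)$. Choose $\mu$ symmetrically on the right. For an empty segment inside the group put $W_i=\mu^m\lambda^m$. If $\sigma_0$ is empty put $W_0=\lambda^m$, and if $\sigma_r$ is empty put $W_r=\mu^m$, using the letters of the adjacent group. Let

$$P=W_0e_1W_1\ldots e_rW_r.$$

The strings $P$ and $Q$ differ at both ends, and each marked block $e$ is displayed in $P$ in the context $\lambda^me\mu^m$. We check the conditions of Lemma B.2.

Condition (G4) is immediate. For (G3), suppose $e_i$ is the first marked block that some embedding in $Q$ places too early. Then $\sigma_{i-1}$ is non-empty and is embedded in $U_{i-1}$ without its last letter, contradicting Lemma B.3(1). Symmetrically, no marked block is placed too late.

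For a marked block $e$, let $K(e)$ be $e$ with its longest prefix in $\lambda^*$ and its longest suffix in $\mu^*$ removed. Since $e\notin\lambda^*\mu^*$, the string $K(e)$ is non-empty, does not start with $\lambda$ and does not end with $\mu$. Put $C(e)=\lambda^{2m}K(e)\mu^{2m}$. If a block $e'$ of the same group occurs in $C(e)$, then its part $K(e')$ lies within $K(e)$. Hence $e$ occurs only once in $C(e)$. Moreover, $e'\preceq C(e)$ and $e\preceq C(e')$ together imply $C(e)=C(e')$.

A substring of $P$ of length less than $m$ that meets the displayed $e$ lies within its context $\lambda^me\mu^m\preceq C(e)$. Since all $W_i$ are plain, (G1) follows.

The block $c$ after $e$ is not in $\mu^*$, so $C(e)\notin L(\langle e,c\rangle)$. The symmetric statement holds for the block before $e$. At a gap with one marked neighbour $e$, use the bridge $C(e)$. At a gap between marked blocks $e$ and $e'$, Lemma B.1 gives a bridge containing $C(e)$ and $C(e')$. Admissible strings are shorter than $m$, so (G2) holds. ■

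## Appendix C. Proof of Lemma B.3

Let $\sigma=\langle c_1,\ldots,c_n\rangle$, $\alpha=\sigma(\varepsilon)$ and $N=|\alpha|$. Number the runs of $\alpha$ from 1 to $h$. In both cases below, $W$ arises from $\alpha$ by possibly lengthening some runs and then adding $\bar\xi^m$ as run 0 and $\bar\eta^m$ as run $h+1$. We use the following fact.

**(R)** Every embedding of $\sigma$ in $W$ maps run $j$ of $\alpha$ into run $j$ of $W$.

Indeed, a letter of run $j$ goes to a run whose index has the parity of $j$, and these indices increase strictly from one run of $\alpha$ to the next. Induction from the left shows that the index is at least $j$. Induction from the right shows that it is at most $j$.

### Case (i): $z\ge3$

Take a letter $\#\notin\{a,b\}$, and put $U=c_1\#c_2\#\ldots\#c_n$ and $W=\bar\xi^m\alpha\bar\eta^m$. Statements (1) and (2) are clear.

Apply Lemma B.2 with $P=U$, $Q=W$ and all blocks marked. Conditions (G1) and (G4) are clear, and (G3) follows from (R). An admissible string does not contain $\#$, so the string $d$ in (G2) equals $e_i$. Lemma B.1 supplies the bridges.

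### Case (ii): $z=2$

Call the runs of a block its *pieces*. All inner pieces of a plain block are big. A normal plain block is therefore of exactly one of three kinds:

- *unary*: $\delta^k$ with $k\ge1$;
- *framed*: $\bar\delta\delta^k\bar\delta$ with $k\ge2$;
- *heavy*: it has at least two big pieces, and its big pieces are consecutive.

Consider a maximal group of consecutive heavy blocks. Suppose that its last piece is a big run of $\delta$ and that the next block of $\sigma$ is the single letter $\bar\delta$. Then, in *every* block of the group, we declare the last piece *stretched* if it is big. Under the mirror-image condition on the left of the group, we declare every big first piece stretched. No other piece is stretched.

An inner gap is *hard* if the two pieces next to it are big and have different letters.

**The string $U$.** Write the blocks in order and lengthen each stretched piece to $N+1$ letters. The added letters belong to the filler at the adjacent gap. At each inner gap, with $\delta$ the letter on its left, insert a *separator* between the two (possibly lengthened) pieces. The separator is $\bar\delta$ if the letter on the right is also $\delta$, it is $\bar\delta\delta$ if the gap is hard, and it is empty otherwise. By construction:

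**(U1)** The runs of $U$ are the pieces, lengthened where prescribed, and the single letters of the separators. Two adjacent big runs belong to the same heavy block.

We also need:

**(U2)** Each block occurs only once in its window in $U$.

For a heavy block, this holds because its big pieces must be aligned with the only sequence of adjacent big runs in the window. The middle of a framed block is the only big inner run of its window. For a unary block $\delta^k$, any other $\delta$ in the window is a single separator letter at a hard gap, in which case $k\ge2$. Here we use that a stretched piece next to a unary block has the other letter. This proves (U2).

By leftmost and rightmost matching, (U2) implies that every interval of blocks has only one embedding in its window in $U$. In particular, statement (1) holds.

**The string $W$.** Let $m>\max\{|U|,N+1\}$. Call a run of $\alpha$ *frozen* if it is an inner piece of a block, contains a stretched piece, or contains a piece next to a hard gap. Every other run contains a piece next to some gap. Lengthen each such run by inserting $m$ letters at one such gap. Adding $\bar\xi^m$ in front and $\bar\eta^m$ at the end gives $W$.

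Frozen runs have length between 2 and $N$, and all other runs of $W$ have length at least $m$. This proves statement (2), and also:

**(W1)** No inner run of a substring of $W$ has length 1 or $N+1$.

The next property concerns embeddings.

**(W2)** In every embedding of $\sigma$ in $W$, the frozen runs and the non-unary blocks are at their displayed places. The filler at each gap has no letter in common with the filler of $U$ at that gap.

The first sentence follows from (R). Also by (R), the filler at an inner gap consists of letters of the non-frozen runs containing the two adjacent pieces. It is therefore empty at a hard gap, and it does not contain the letter of an adjacent stretched piece. Between two pieces with letter $\delta$ it lies in $\delta^*$. The first and last fillers of $U$ are empty. This proves (W2).

It remains to prove statement (3). For an interval $I$ of blocks, let $\sigma_I$ be the pattern they form, and let $U_I,W_I$ be their windows. Call $I$ *good* if $U_I$ and $W_I$ determine $\sigma_I$. An embedding of $\sigma_I$ in $W_I$ extends to one of $\sigma$ in $W$, so (W2) applies to it. In particular, empty intervals are good. In Claims 1–4, admissibility refers to $U_I$ and $W_I$.

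**Claim 1.** *Suppose $I$ has no heavy block and no hard gap between its blocks. Then every inner run of $W_I$ of length less than $m$ is the middle of a displayed framed block of $I$.*

*Proof of Claim 1.* Such a run is a frozen run made of pieces of $I$, none of which is stretched. Suppose one of them were next to a hard gap. That gap would bound $I$ and have an empty filler in $W$, so the run would not be inner in $W_I$. Hence the run is an inner piece of a block, and that block is framed. ▮ (Claim 1)

**Claim 2.** *If $I$ is as in Claim 1 and all its blocks are unary, then $I$ is good.*

*Proof of Claim 2.* An admissible string is shorter than $m$, so by Claim 1 it has at most two runs. By (U1) it does not have two big runs. Being normal, it is unary.

Mark all blocks and take $P=U_I$, $Q=W_I$. Condition (G1) is (U2). Each displayed block is a run of $U$, so the string $d$ in (G2) equals $e_i$, and Lemma B.1 supplies the bridges.

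By Lemma B.2(1), a normal pattern that matches both windows and covers $\sigma_I$ consists of the blocks of $\sigma_I$ and possibly further blocks lying in fillers of $U_I$. A further block would also lie in the filler, at the same gap, of an embedding of $\sigma_I$ in $W_I$. This contradicts (W2). ▮ (Claim 2)

If $I$ has no heavy block, (U1) and (W1) together give:

**(S)** An admissible string has at most one big run, and extends at most one letter beyond that run on either side.

**Claim 3.** *Every $I$ as in Claim 1 is good.*

*Proof of Claim 3.* By Claim 2 we may assume that $I$ has a framed block. Mark the framed blocks, and this time take $P=W_I$, $Q=U_I$. Claim 1 gives (G1). By (S), an admissible string that contains a framed block equals it, so Lemma B.1 gives (G2). Condition (G3) follows from (U2), and (G4) from Claim 2. ▮ (Claim 3)

**Claim 4.** *Every $I$ without heavy blocks is good.*

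*Proof of Claim 4.* Cut $I$ at its hard gaps into $I_0,\ldots,I_s$. By Claim 3 each $I_p$ is good, so assume $s\ge1$. Use the bridges of the $I_p$, and the bridge $\varepsilon$ at the hard gaps.

Let a normal $\tau$ match $U_I$ and $W_I$ and cover $\sigma_I$. Let $\tau_p$ be the part of $\tau$ from the block assigned to the first block of $I_p$ to the block assigned to the last. Extend $\tau_0$ to the start of $\tau$ and $\tau_s$ to its end. By (S), the two blocks at a hard gap are assigned different blocks of $\tau$. So the $\tau_p$ are disjoint, and $\tau_p$ covers $\sigma_{I_p}$.

We first show that $\tau_p$ matches $U_{I_p}$. List the big runs of $U_I$ from left to right, and call a maximal sequence of consecutive entries with the same letter a *zone*. All entries are pieces of $I$, except possibly the first and the last, which may come from stretched pieces just outside $I$. Number the zones that contain pieces of $I$ from 1 to $g$. There is at most one further zone at each end, numbered 0 or $g+1$.

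Embed $\tau$ in $U_I$. If a block of $I$ has its big piece in zone $j$, then by (S) the block assigned to it has a unique big run, which lies in a zone $j'\equiv j\pmod2$. These numbers $j'$ are non-decreasing along $I$. The argument for (R) now gives $j'=j$.

A hard gap separates two zones. So by (S), the block assigned to its left neighbour ends no later than the separator, and the block assigned to its right neighbour starts no earlier than the separator. Hence each $\tau_p$ lies within $U_{I_p}$.

Now embed $\tau$ in $W_I=W_{I_0}\ldots W_{I_s}$. By (W2), every embedding of $\sigma_{I_p}$ in $W_{I_p}$ uses the first letter of that window if $p>0$, and the last letter if $p<s$.

Suppose some $\tau_p$ ends after $W_{I_p}$, and take the largest such $p$. Then $p<s$, and $\tau_{p+1}$ lies within $W_{I_{p+1}}$ without using its first letter. Since $I_{p+1}$ is good, $\tau_{p+1}=\sigma_{I_{p+1}}$, a contradiction. Symmetrically, no $\tau_p$ starts before $W_{I_p}$. So $\tau_p=\sigma_{I_p}$ for every $p$, and consecutive parts leave no room in $W_I$ for other blocks. Thus $\tau=\sigma_I$. ▮ (Claim 4)

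**Claim 5.** *$U$ and $W$ determine $\sigma$.*

*Proof of Claim 5.* By Claim 4 we may assume that $\sigma$ has a heavy block. Mark the heavy blocks and take $P=U$, $Q=W$. Condition (G1) follows from (U1), (G3) from (W2), and (G4) from Claim 4. We verify (G2).

For a heavy block $e$, form $C(e)$ as follows. Take the big pieces of $e$ with the lengths they have in $U$. On each side where the outermost big piece is not stretched, add one copy of the other letter. The block $e$ occurs exactly once in $C(e)$.

Consider an occurrence in $U$ of an admissible $d$ that contains a heavy block. By (U1), it includes the boundary between two big pieces of a displayed heavy block $e$, and the runs next to the big pieces of $e$ have length 1. By (W1), $d$ extends neither beyond such a run nor beyond a stretched piece. So $d\preceq C(e)$, and on each side the occurrence includes at most one letter of an adjacent block.

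If the occurrence includes the first letter of the displayed $e_i$, then $e$ is therefore $e_i$ or the block immediately before it. The symmetric statement holds for the last letter. It thus suffices to find, at each inner gap, a bridge containing $C(e)$ for each heavy block $e$ next to that gap.

Let $c$ be the block after a heavy block $e$, and let $\delta$ be the last letter of $e$. The part of $C(e)$ after $e$ is empty if the last piece of $e$ is not big. It lies in $\delta^+$ if that piece is stretched, and it equals $\bar\delta$ otherwise. This part does not contain $c$. That is clear if $c$ is heavy. If $c$ is not heavy, then a big last piece of $e$ is stretched exactly when $c=\bar\delta$. So $C(e)\notin L(\langle e,c\rangle)$, and symmetrically on the left. This settles the gaps with one heavy neighbour.

For consecutive heavy blocks $e,e'$ we use Lemma B.1. We must show that $e'\preceq C(e)$ and $e\preceq C(e')$ imply $C(e)=C(e')$. Under these assumptions the two blocks have equally many big pieces, and both containments align them. So corresponding big pieces other than the first and the last agree. For the first big pieces there are three possibilities.

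- If neither is stretched, the two containments show that they have equal length.
- If both are stretched, both have length $N+1$ in $U$.
- Suppose only one is stretched, say that of $e$. As $e'$ lies in the same group, it must start with a piece of length 1. But $C(e)$ has no letter before its first big run, contradicting $e'\preceq C(e)$.

The last big pieces are treated in the same way. Hence $C(e)=C(e')$, and (G2) holds. ▮ (Claim 5) ■

## Appendix D. Proof of Theorem 7

Let $z=2$. Up to equivalence, a regular pattern $\pi$ is described by $\alpha=\pi(\varepsilon)$ and the set of positions $0,\ldots,|\alpha|$, before, between or after its letters, that carry a variable. The language $\Sigma^*$ is taught first, by $(\varepsilon,+)$, so assume $\alpha\neq\varepsilon$.

Call a variable *easy* if it is at an end of $\alpha$ or between two equal letters. The easy variables cut the runs of $\alpha$ into *pieces*. A variable *touches* a run if it is inside the run or at one of its ends. We use the positive examples $\alpha$, $V_1$ and $V_2$, defined as follows.

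- For $V_1$, replace each easy variable adjacent to the letter $\delta$ by $\bar\delta$, and erase the other variables.
- For $V_2$, replace each easy variable adjacent to $\delta$ by $\delta$. Replace a variable between pieces $\delta^k$ and $\bar\delta^l$ by $\delta\bar\delta\delta\bar\delta$ if $k,l\ge2$, and by $\delta\bar\delta$ otherwise.

Leftmost and rightmost matching show that $\alpha$ occurs only once as a subsequence of $V_1$. So any regular pattern with constant part $\alpha$ that matches $V_1$ has a variable wherever $\pi$ has an easy one. In particular, equivalent patterns have the same easy variables.

Order the languages by increasing $|\alpha|$, then by decreasing number of easy variables, and then so that supersets precede their proper subsets. Each language has finitely many predecessors. Make each language a layer of its own.

Let $\tau$ match $\alpha$, $V_1$ and $V_2$, and suppose it does not precede $\pi$. Then $\tau(\varepsilon)=\alpha$, and $\tau$ has the same easy variables and hence the same pieces as $\pi$.

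The string $V_2$ arises from $\alpha$ by lengthening the runs touched by variables of $\pi$ and by inserting two runs of length 1 between certain pairs of big pieces. A big piece does not fit into a run of length 1. Induction from the left and from the right therefore shows that $\tau$ matches $V_2$ with every piece inside its own run. Consequently $\tau$ has a variable wherever $\pi$ has one between two big pieces, and every run touched in $\pi$ is touched in $\tau$.

Suppose $\tau$ lacks a variable of $\pi$. This variable lies between pieces $\delta^k$ and $\bar\delta^l$ with $\min\{k,l\}=1$. Both runs are touched in $\tau$, so $\tau$ has variables at the far ends of both pieces. Thus $\delta^k\bar\delta^l$ is a block of $\tau$ between two variables, and splitting it does not change $L(\tau)$.

After all such splits, $\tau$ has a variable wherever $\pi$ does. Hence $L(\tau)\supseteq L(\pi)$. Since $\tau$ does not precede $\pi$, the two languages are equal. ■
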